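# Smoothed L-estimation at a fixed bandwidth: a characterization of Gaussian errors

Claude

*Autonomous unpublished manuscript*

A local L-estimator of regression can be computed from an empirical or from a kernel-smoothed conditional distribution function. We ask for which error distributions smoothing lowers the asymptotic variance whatever the L-score. The observations are independent, the bandwidth in the response direction is fixed but arbitrary, and the error density is positive on an interval and zero elsewhere. For kernels that are nonincreasing log-concave functions of $z^2$, such as the uniform, Epanechnikov, quartic and Gaussian kernels, the answer is the Gaussian distributions and no others. We then consider trimmed means, for symmetric errors with a positive density that is smooth away from the centre, and for symmetric kernels positive on a bounded interval and zero elsewhere. Every trimmed mean is made worse at every bandwidth if and only if the absolute error has a nonincreasing hazard rate. For Student $t_3$ errors, the $\alpha$-trimmed mean is made worse at every bandwidth exactly when $\alpha\le\alpha_3\approx0.168$.

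Keywords: nonparametric regression, L-estimation, smoothed distribution function, trimmed mean, characterization of the normal law

JEL Classification: C13, C14

## 1 Introduction

Local L-estimators (Boente and Fraiman, 1994) are robust alternatives to the Nadaraya-Watson estimator. Čížek, Tamine, and Härdle (2006), henceforth CTH, compute them from a conditional distribution function (cdf) that is also smoothed in the response direction, with a bandwidth $h$. Their theory lets $h\to0$, so that smoothing has no first-order effect. Their simulations use the quartic kernel and allow $h$ to be as large as twice the standard deviation of the errors. Smoothing helps in those simulations, and it helps most for Gaussian errors.

This raises a question. For which error distributions is smoothing safe, in the sense that it reduces the variance of *every* L-estimator? We hold $h$ fixed, so that its effect appears in the asymptotic variance. For a class of kernels containing the quartic one, and among error densities positive on an interval and zero elsewhere, we show that this property characterizes the Gaussian law.

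Earlier results on variance reduction mostly concern small bandwidths. Azzalini (1981) treats quantiles, and Fernandes, Guerre, and Horta (2021) treat regression quantiles. Fernholz (1997) and Kozek and Jersky (2013), the closest general studies, relate the gain to jumps in the influence function or in its derivative. Kozek (2003) combines M-estimators into estimators of normal quantiles that are less variable than empirical quantiles. To our knowledge, a comparison valid for all scores and all bandwidths has not been given.

Section 2 defines the estimators. Section 3 shows that, to first order, smoothing replaces the score by an average of itself. Section 4 contains the characterization. Section 5 compares trimmed means at every bandwidth, including under the other two error laws simulated by CTH. All proofs are collected in Appendix A.

## 2 L-estimates of regression

We recall the estimators in Section 2.1 and define the quantities to be compared in Section 2.2.

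### 2.1 *The empirical and smoothed L-estimators*

Let $(\boldsymbol X_i,Y_i)$, $i\le n$, be observations of $(\boldsymbol X,Y)\in\mathbb R^{d+1}$. Fix a point $\boldsymbol x$, and let $F=F_{\boldsymbol x}$ be the cdf of $Y$ given $\boldsymbol X=\boldsymbol x$. Up to location, $F$ is the error distribution at $\boldsymbol x$. For a kernel $K$ and $h>0$, let $Z$ have density $K(\cdot/h)/h$. For $h=0$, let $Z=0$. Writing $L_h$ for the distribution function of $Z$, put

$$\hat G(y)=\sum_{i=1}^n w_iL_h(y-Y_i),\qquad w_i=\frac{K_{\boldsymbol x}\{(\boldsymbol x-\boldsymbol X_i)/h_{\boldsymbol x}\}}{\sum_jK_{\boldsymbol x}\{(\boldsymbol x-\boldsymbol X_j)/h_{\boldsymbol x}\}} .$$

The local L-estimator with score $J$ is

$$T(\hat G)=\int_0^1J(u)\hat G^{-1}(u)\,du .$$

It is the smoothed estimator of CTH for $h>0$, and the empirical estimator, in its quantile form, for $h=0$.

Let $\xi\sim F$ be independent of $Z$, and let $W=\xi+Z$ have distribution function $G$ and density $g$. The estimator targets $T(G)$. If $F$ and $K$ are symmetric, $J(u)=J(1-u)$ and $\int J=1$, this target is the centre of $F$ for every $h$, so smoothing the response causes no bias. In other cases our results compare variances only.

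### 2.2 *The variance functional*

Let $\psi_J$ be a primitive of $J\circ F$, and define $V(J)=\operatorname{Var}\psi_J(\xi)\in[0,\infty]$. When the variances are finite, put $V(J_1,J_2)=\operatorname{Cov}\{\psi_{J_1}(\xi),\psi_{J_2}(\xi)\}$. For $J\ge0$, Hoeffding's identity gives

$$V(J)=\iint J\{F(s)\}J\{F(t)\}\{F(s\wedge t)-F(s)F(t)\}\,ds\,dt. \tag{1}$$

Finally, define

$$P_hJ(u)=E\,J[G\{F^{-1}(u)+Z\}],\qquad V_h(J)=V(P_hJ). \tag{2}$$

In particular, $V_0=V$.

## 3 Asymptotic analysis

Assumptions A1 to A3 are in force throughout. Assumptions A4 and A5 are used only where stated.

**A1:** $F$ has a density $f$ that is positive on an open interval $D$, possibly unbounded, and zero outside it.

**A2:** $K$ is a symmetric probability density that is positive on an interval, possibly $\mathbb R$, and zero outside it.

**A3:** $J$ is bounded and measurable. Scores equal almost everywhere are identified.

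**A4:** $K(z)=\kappa(z^2)$, where $\kappa$ is nonincreasing and log-concave on $[0,\infty)$.

**A5:** The observations are independent and identically distributed. The density $p$ of $\boldsymbol X$ is continuous and positive at $\boldsymbol x$, and $\sup_y|F_{\boldsymbol x'}(y)-F_{\boldsymbol x}(y)|=O(\|\boldsymbol x'-\boldsymbol x\|)$. The kernel $K_{\boldsymbol x}$ is a bounded, compactly supported density, $nh_{\boldsymbol x}^d\to\infty$, and $nh_{\boldsymbol x}^{d+2}\to0$.

Assumption A4 holds for the uniform, Epanechnikov, quartic, triweight, tricube and Gaussian kernels. It fails for the triangular kernel.

The first lemma is a standard linearization, which identifies $V_h$.

**LEMMA 3.1** *Let A5 hold, and let $J$ be continuous almost everywhere and vanish near $0$ and $1$. For each fixed $h\ge0$,*

$$(nh_{\boldsymbol x}^d)^{1/2}\{T(\hat G)-T(G)\}\xrightarrow{\mathcal L}\mathcal N\Big(0,\ V_h(J)\,\frac{\int K_{\boldsymbol x}^2}{p(\boldsymbol x)}\Big).$$

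Proof: See Appendix A.1.

For other bounded scores, we use $V_h(J)$ as defined in (2), that is, as the variance of the influence function. We call a score *regular* if it is nonnegative, infinitely differentiable, compactly supported in $(0,1)$, and integrates to one. Lemma 3.1 covers all regular scores and all trimmed means.

For $M>1$, let $\mathcal C_M=\{J:0\le J\le M,\ \int J=1\}$.

**LEMMA 3.2** *For $h>0$, the operator $P_h$ is a contraction of $L^2(0,1)$ that preserves integrals and maps $\mathcal C_M$ into itself. Its only fixed points are the constants.*

Proof: See Appendix A.2.

## 4 Variance comparison

We treat Gaussian errors in Section 4.1 and all other errors in Section 4.2.

### 4.1 *Gaussian errors*

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Lambda=\phi\circ\Phi^{-1}$. The comparison rests on a pointwise inequality for the smoothed density. Put

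$$\mu(y)=-\frac{g'(y)}{g(y)},\qquad H(y)=\int_y^\infty t\,g(t)\,dt .$$

**LEMMA 4.1** *If $F=\Phi$, A4 holds and $h>0$, then for all $y\in\mathbb R$,*

$$\mu'(y)\,\Lambda\{G(y)\}^2\le g(y)H(y).$$

Proof: See Appendix A.3.

**THEOREM 4.2** *If $F$ is Gaussian and A4 holds, then $V_h(J)<V_0(J)$ for every $h>0$ and every nonconstant bounded score $J$.*

Proof: See Appendix A.4.

The score need not be symmetric or nonnegative. The influence function of a smoothed or empirical $u$-quantile is continuous in $u$ as an element of $L^2(F)$, so we may let $J$ tend to a linear combination of point masses. Thus the covariance matrix of the influence functions of finitely many smoothed quantiles is at most that of the empirical quantiles, in the positive semidefinite order.

For the Gaussian kernel there is a short explanation. If $F=\Phi$ and $\psi_J$ has coefficients $c_j$ in the orthonormal Hermite basis, Mehler's formula gives $V_h(J)=\sum_{j\ge1}c_j^2(1+h^2)^{1-j}$. For the other kernels, Lemma 4.1 takes the place of this formula.

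Assumption A4 cannot be weakened to unimodality. Take $F=\Phi$ and $h=1$, and let $K$ be the equal mixture of the uniform densities on $(-\delta,\delta)$ and $(-1/\delta,1/\delta)$. As $\delta\to0$, $G\to\frac14+\frac12\Phi$ locally uniformly. Let $J$ be the uniform density on $(\frac14+\frac\epsilon2,\frac14+\epsilon)$, with $\epsilon<\frac14$. Then $\liminf P_1J\ge1/\epsilon$ on $(\epsilon,2\epsilon)$, and (1) and Fatou's lemma give

$$\liminf_{\delta\to0}V_1(J)\ge\epsilon(1-2\epsilon)/\Lambda(2\epsilon)^2 .$$

This bound tends to infinity as $\epsilon\to0$, while $V_0(J)$ stays bounded.

### 4.2 *Non-Gaussian errors*

**THEOREM 4.3** *Let $F$ be non-Gaussian and $M>1$. There is a score $J^*\in\mathcal C_M$, depending only on $F$ and $M$, such that*

$$V_h(J^*)>V_0(J^*)\quad\text{for every kernel satisfying A2 and every }h>0 .$$

*For each given kernel and bandwidth, the same inequality holds for some regular score. If $F$ is symmetric, these scores can be taken symmetric.*

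Proof: See Appendix A.5.

The score $J^*$ minimizes $V$ over $\mathcal C_M$. It is a constrained analogue of the efficient score of Chernoff, Gastwirth, and Johns (1967), and it requires neither moments nor finite Fisher information. Theorems 4.2 and 4.3 together answer our question.

**COROLLARY 4.4** *Fix a kernel satisfying A4 and a bandwidth $h>0$. A distribution $F$ satisfying A1 has $V_h(J)\le V_0(J)$ for all regular scores if and only if it is Gaussian.*

## 5 Effect of the error distribution on trimmed means

The scores used by CTH are $J_\alpha=\mathbf 1_{[\alpha,1-\alpha]}/(1-2\alpha)$, and we take $0<\alpha<\frac12$. In this section, $f$ is symmetric, positive and continuous on $\mathbb R$. We place its centre at zero and assume that it is continuously differentiable on $(0,\infty)$. For $t>0$, let $r(t)=f(t)/\{1-F(t)\}$, which is the hazard rate of $|\xi|$, and let $\rho=-f'/f$. Put $q=F^{-1}(1-\alpha)$.

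**THEOREM 5.1** *Under these conditions, the following statements hold.*

*(i) If $K$ has compact support and variance $\sigma_K^2$, then, as $h\to0$,*

$$V_h(J_\alpha)=V_0(J_\alpha)-\frac{2\alpha q\,\sigma_K^2}{(1-2\alpha)^2}\,\frac{r'(q)}{r(q)}\,h^2+o(h^2).$$

*(ii) If $r$ is nonincreasing, then $V_h(J_\alpha)>V_0(J_\alpha)$ for all $\alpha$, all kernels satisfying A2 and all $h>0$. Conversely, if this inequality holds for all $\alpha$ and $h$ with one compactly supported kernel, then $r$ is nonincreasing.*

*(iii) Suppose that $\rho(t)/t$ is positive and nonincreasing on $(0,\infty)$, and that $r(t)\le r(q)$ for $t\ge q$. Then $V_h(J_\alpha)>V_0(J_\alpha)$ for all kernels satisfying A2 and all $h>0$.*

Proof: See Appendix A.6.

Part (i) is a small-bandwidth calculation of the kind made by Fernholz (1997) and Kozek and Jersky (2013). Smoothing rounds the corners of the influence function, and it also moves the trimming points. The slope of the hazard rate gives the sign of the combined effect. Parts (ii) and (iii) hold without any restriction on the bandwidth.

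**COROLLARY 5.2** *For double exponential errors, $V_h(J_\alpha)>V_0(J_\alpha)$ for all $\alpha$, all kernels satisfying A2 and all $h>0$. For Student $t_\nu$ errors, $r$ has a unique maximizer $q_\nu$, and the same conclusion holds for $\alpha\le\alpha_\nu=1-F(q_\nu)$. If $\alpha>\alpha_\nu$ and $K$ has compact support, then $V_h(J_\alpha)<V_0(J_\alpha)$ for all small $h>0$.*

Proof: See Appendix A.7.

Solving $r=\rho$ numerically gives $\alpha_1\approx0.371$ and $\alpha_3\approx0.168$. Thus, with the quartic kernel and $\alpha=0.25$, the three error laws simulated by CTH behave differently. Every bandwidth helps for Gaussian errors, small bandwidths help for $t_3$ errors, and no bandwidth helps for double exponential errors. With $\alpha=0.15$, no bandwidth would help for $t_3$ errors either. These are large-sample statements, and they do not exclude the gains that CTH observe at $n=100$.

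## 6 Conclusion

At a fixed bandwidth, smoothing acts on the asymptotic variance by averaging the score. Under A1 and A4, this benefits every nonconstant score exactly when the errors are Gaussian. For some heavy-tailed errors, it makes common trimmed means worse at every bandwidth. We do not know whether Theorem 4.2 extends to all symmetric log-concave kernels.

## Appendix A: Proofs

### A.1 *Proof of Lemma 3.1*

Let $N=nh_{\boldsymbol x}^d$, and let $E_*$ denote expectation given the design. By A5,

$$N\sum_i w_i^2\xrightarrow{P}\frac{\int K_{\boldsymbol x}^2}{p(\boldsymbol x)},\qquad N\max_iw_i=O_p(1),$$

and

$$\sup_yE_*\{\hat G(y)-G(y)\}^2\le\sum_iw_i^2+O(h_{\boldsymbol x}^2)=O_p(N^{-1}). \tag{3}$$

With $B(u)=\int_0^uJ$, Fubini's theorem gives

$$T(\hat G)-T(G)=-\int[B\{\hat G(y)\}-B\{G(y)\}]\,dy .$$

With probability tending to one, this integrand and $J\circ G$ vanish outside a fixed compact interval $C$. On $C$, write the integrand as $(\hat G-G)(J\circ G+\omega_n)$, where $|\omega_n|\le2\sup|J|$.

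By A1 and A2, $g>0$ on $\{0<G<1\}$. Hence $J$ is continuous at $G(y)$ for almost every $y$, and $\omega_n(y)\to0$ in probability at such $y$. It follows that $E\int_C\omega_n^2\to0$. The conditional Cauchy-Schwarz inequality and (3) now yield

$$T(\hat G)-T(G)=\sum_iw_i\psi_h(Y_i)+o_p(N^{-1/2}),$$

where

$$\psi_h(t)=-\int J\{G(y)\}\{L_h(y-t)-G(y)\}\,dy .$$

The function $\psi_h$ has bounded variation and $E\psi_h(\xi)=0$. Its derivative on $D$ is $EJ\{G(t+Z)\}=P_hJ\{F(t)\}$, so $E\psi_h(\xi)^2=V_h(J)$. Uniformly over the $i$ with $w_i>0$, A5 gives $E_*\psi_h(Y_i)=O(h_{\boldsymbol x})=o(N^{-1/2})$ and $E_*\psi_h(Y_i)^2\to V_h(J)$. Lindeberg's theorem, applied conditionally on the design, completes the proof.

### A.2 *Proof of Lemma 3.2*

The variables $U=F(\xi)$ and $U'=G(W)$ are uniform on $(0,1)$, and $P_hJ(U)=E\{J(U')\mid U\}$. This gives all the assertions except the last.

If $P_hJ=J$, this conditional expectation has the same $L^2$ norm as $J(U')$. Therefore $J(U')=J(U)$ almost surely. The density of $Z$ is positive on some interval $(-c,c)$. So, for almost every $t\in D$, the function $J\circ G$ equals $J\{F(t)\}$ almost everywhere on $(t-c,t+c)$. Two such points $t$ at distance less than $c$ have the same value of $J\circ F$. As $D$ is an interval, $J$ is constant.

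### A.3 *Proof of Lemma 4.1*

Both sides are even and continuous, so let $y>0$. The density $k$ of $Z$ again satisfies A4. Write $k(z)=\lambda\{(|z|,\infty)\}$ almost everywhere, with $\lambda$ a finite measure on $(0,\infty)$. For $a>0$, define

$$g_a(y)=\int_{y-a}^{y+a}\phi=2\phi(y)\int_0^ae^{-s^2/2}\cosh(sy)\,ds, \tag{4}$$

$$\gamma_a(y)=-g_a'(y)=\phi(y-a)-\phi(y+a)=2\phi(y)e^{-a^2/2}\sinh(ay).$$

Then $g=\int g_a\,\lambda(da)$ and $\mu g=\int\gamma_a\,\lambda(da)>0$.

*Step 1: $\mu(y)/y$ is nondecreasing on $(0,\infty)$.* This is a version of a result of Barthe and Koldobsky (2003) on Laplace transforms; we give a direct proof. Let $a_0\le\infty$ be the right endpoint of the support of $k$. We have

$$(y-\mu)g=\int z\,\phi(y-z)k(z)\,dz=\int_0^{a_0}\gamma_a\,a\,k(a)\,da>0 .$$

On $(0,a_0)$, $\lambda(da)=\theta(a)\,a\,k(a)\,da$, where $\theta(a)=-k'(a)/\{ak(a)\}$ is nonnegative and nondecreasing by A4. If $a_0<\infty$, $\lambda$ may also have an atom at $a_0$. Let $\pi_y$ be the probability measure with density proportional to $\gamma_a(y)\,a\,k(a)$. Then

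$$\frac{\mu}{y-\mu}=\int\theta\,d\pi_y+\frac{\lambda\{a_0\}}{\int_0^{a_0}(\gamma_a/\gamma_{a_0})\,a\,k(a)\,da},$$

where the last term is omitted if $a_0=\infty$.

For $a<a'$, the ratio $\sinh(ay)/\sinh(a'y)$ decreases in $y$, because $t\coth t$ increases on $(0,\infty)$. Thus $\pi_y$ increases with $y$ in the likelihood ratio order, and both terms on the right are nondecreasing in $y$. This proves the claim. It also follows that $\mu'\ge0$.

*Step 2: $\Lambda\{G(y)\}^2\le g(y)^2\,y/\mu(y)$.* Fix $y$ and put $c=\{\mu(y)/y\}^{1/2}$. The even function $t\mapsto g(t)/\{c\phi(ct)\}$ has logarithmic derivative $t\{c^2-\mu(t)/t\}$. By Step 1, it attains its maximum $C$ at $t=y$. Consequently

$$G(y)\le C\Phi(cy),\qquad 1-G(y)\le C\{1-\Phi(cy)\}.$$

The function $\Lambda$ is concave and nonnegative. Its tangent at $\Phi(cy)$ therefore lies above it and has the form $l_1u+l_0(1-u)$ with $l_0,l_1\ge0$. Hence

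$$\Lambda\{G(y)\}\le l_1G(y)+l_0\{1-G(y)\}\le C\Lambda\{\Phi(cy)\}=C\phi(cy)=g(y)/c .$$

*Step 3: $y\mu'(y)/\mu(y)\le H(y)/g(y)$.* Since $\partial_y\gamma_a=\{a\coth(ay)-y\}\gamma_a$,

$$\frac{y\mu'}{\mu}=\frac{\int ay\coth(ay)\,\gamma_a\,\lambda(da)}{\int\gamma_a\,\lambda(da)}-y^2+y\mu. \tag{5}$$

Differentiation in $a$ verifies the identity $yg_a=\gamma_a+\int_0^as\gamma_s\,ds$. Therefore

$$\frac{yg_a}{\gamma_a}=1+\int_0^a(a-t)\frac{\gamma_{a-t}}{\gamma_a}\,dt .$$

This increases in $a$, because $a\mapsto\gamma_a$ is log-concave. So $\gamma_a/g_a$ decreases in $a$, while $ay\coth(ay)$ increases. By Chebyshev's covariance inequality, replacing $\gamma_a$ by $g_a$ in both integrals of (5) cannot decrease their ratio. We obtain

$$g\,\frac{y\mu'}{\mu}\le\int\big[\{ay\coth(ay)-y^2\}g_a+y\gamma_a\big]\,\lambda(da). \tag{6}$$

It suffices to bound the integrand in (6) by $H_a=\int_y^\infty tg_a(t)\,dt$, since $H=\int H_a\,\lambda(da)$.

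Put $\bar\Phi=1-\Phi$ and $\ell(t)=\int_t^\infty\bar\Phi=\phi(t)-t\bar\Phi(t)$. Then

$$
\begin{aligned}
H_a&=\int_{-a}^a\{y\bar\Phi(y+s)+\ell(y+s)\}\,ds\\
&=y\gamma_a+(ay-y^2)g_a+2ay\bar\Phi(y+a)+\int_{-a}^a\ell(y+s)\,ds .
\end{aligned}
$$

The required bound is thus

$$ay\{\coth(ay)-1\}\,g_a\le2ay\bar\Phi(y+a)+\int_{-a}^a\ell(y+s)\,ds. \tag{7}$$

By (4), $g_a\le2\phi(y)\sinh(ay)/y$, so the left side of (7) is at most $2a\phi(y)e^{-ay}$. By the convexity of $\ell$, the right side is at least

$$2a\{y\bar\Phi(y+a)+\ell(y)\}=2a\Big\{\phi(y)-y\int_0^a\phi(y+s)\,ds\Big\}\ge2a\phi(y)e^{-ay},$$

where we used $\phi(y+s)\le\phi(y)e^{-ys}$. This proves (7).

Steps 2 and 3 give $\mu'\Lambda(G)^2\le g^2\,y\mu'/\mu\le gH$.

### A.4 *Proof of Theorem 4.2*

By a change of location and scale, let $F=\Phi$. We use two consequences of Gaussian integration by parts. If $v$ is bounded and continuously differentiable with $Ev'(\xi)^2<\infty$, and $\psi$ is Lipschitz, then

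$$E\,\psi'(\xi)v(\xi)=E\,\psi(\xi)\{\xi v(\xi)-v'(\xi)\}, \tag{8}$$

$$E\{\xi v(\xi)-v'(\xi)\}^2=Ev(\xi)^2+Ev'(\xi)^2. \tag{9}$$

*Step 1: a dual expression for $V_h$.* Let $\psi_0$ and $\psi_h$ be the primitives of $J\circ\Phi$ and $P_hJ\circ\Phi$ that have mean zero under $\Phi$. Both are Lipschitz. Define

$$v(t)=\frac1{\phi(t)}\int_t^\infty\psi_h\phi ,$$

which solves Stein's equation $tv-v'=\psi_h$. For a Lipschitz right-hand side, this solution and its derivative are bounded (Chen, Goldstein, and Shao, 2011, Lemma 2.4). By (8) and (9),

$$V_h(J)=Ev(\xi)^2+Ev'(\xi)^2=E\,\psi_h'(\xi)v(\xi)=E\,J\{G(W)\}v(\xi). \tag{10}$$

For a continuously differentiable $b$ with bounded derivative, let

$$\Pi b(y)=E\{b(\xi)\mid W=y\}=\frac1{g(y)}\int b(y-z)\phi(y-z)k(z)\,dz .$$

This function is continuously differentiable, and $\Pi$ maps the identity function to $\mu$. Put $S=G^{-1}\circ\Phi$ and $\tilde v=(\Pi v)\circ S$. As $S(\xi)$ has the law of $W$, (10) becomes

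$$V_h(J)=E\,\psi_0'(\xi)\tilde v(\xi). \tag{11}$$

*Step 2: comparison of $\tilde v$ with $v$.* First,

$$E\tilde v(\xi)^2=Ev(\xi)^2-\delta,\qquad\delta=E\operatorname{Var}\{v(\xi)\mid W\}. \tag{12}$$

By A4, $k$ is log-concave. The conditional densities $\phi(t)k(y-t)/g(y)$ therefore have a monotone likelihood ratio, and $\Pi$ maps nondecreasing functions to nondecreasing functions (cf. Efron, 1965).

Take $b(t)=\int_0^tv'(s)^2ds$. For every real $c$, the function $b(t)-2cv(t)+c^2t$ has derivative $(v'-c)^2\ge0$. Hence

$$(\Pi b)'-2c(\Pi v)'+c^2\mu'\ge0\quad\text{for all }c .$$

It follows that $(\Pi b)'\ge0$ and $\{(\Pi v)'\}^2\le\mu'\,(\Pi b)'$.

At $y=S(t)$ we have $S'(t)=\Lambda\{G(y)\}/g(y)$. Lemma 4.1 now gives

$$E\tilde v'(\xi)^2=\int\frac{\Lambda(G)^2}{g}\{(\Pi v)'\}^2\,dy\le\int H\,(\Pi b)'\,dy .$$

Since $EW=0$, Tonelli's theorem on each half-line shows that the last integral equals $E\{W\,\Pi b(W)\}=E\{Wb(\xi)\}$. As $Z$ is centred and independent of $\xi$, this is $E\{\xi b(\xi)\}=Eb'(\xi)$. Thus

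$$E\tilde v'(\xi)^2\le Ev'(\xi)^2. \tag{13}$$

*Step 3: conclusion.* The function $\tilde v$ is bounded, so by (13) it may be used in (8) and (9). Apply (8) to (11), and then use the Cauchy-Schwarz inequality, (9), (12), (13) and (10). The result is

$$V_h(J)^2\le V_0(J)\{E\tilde v(\xi)^2+E\tilde v'(\xi)^2\}\le V_0(J)\{V_h(J)-\delta\}.$$

Suppose that $v$ is not constant. Then $V_h(J)>0$. Also $\delta>0$, because $v$ is continuous and the law of $\xi$ given $W=y$ has a positive density on an interval of fixed length around $y$. Hence $V_h(J)<V_0(J)$.

If $v$ is constant, then $\psi_h$ is linear, and $V_h(J)=(\int J)^2$ by Lemma 3.2. On the other hand, $V_0(J)\ge\{E\xi\psi_0(\xi)\}^2=(\int J)^2$. Equality would force $\psi_0$ to be linear, and so $J$ to be constant.

### A.5 *Proof of Theorem 4.3*

The set $\mathcal C_M$ is convex and weakly compact in $L^2(0,1)$. By A1, (1) and Fatou's lemma, $V$ is lower semicontinuous in norm on the nonnegative scores. Being convex, it is weakly lower semicontinuous on $\mathcal C_M$. It is finite at the trimming score $J_\alpha$ with $1-2\alpha=1/M$. So $V$ has a minimizer $J^*$ on $\mathcal C_M$, and $V(J^*)<\infty$.

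The minimizer is unique. Indeed, for scores of finite variance,

$$V\Big(\frac{J_1+J_2}2\Big)=\frac{V(J_1)+V(J_2)}2-\frac{V(J_1-J_2)}4,$$

and $V(J_1-J_2)=0$ only if $J_1=J_2$. Uniqueness also shows that $J^*$ is symmetric when $F$ is.

Suppose that $J^*\equiv1$. Then $\sigma^2=\operatorname{Var}\xi=V(1)$ is finite, and so is $V(j)$ for every bounded $j$. The score $1+\epsilon(j-\int j)$ lies in $\mathcal C_M$ for small $|\epsilon|$. Minimality gives $V(1,j)=\sigma^2\int j$. Taking $j=\psi'\circ F^{-1}$, we obtain

$$\operatorname{Cov}\{\xi,\psi(\xi)\}=\sigma^2E\psi'(\xi)$$

for every $\psi$ with a bounded continuous derivative. This is Stein's characterization of the normal law: applied to sines and cosines, it shows that the characteristic function of $\xi$ solves $\varphi'(s)=(iE\xi-\sigma^2s)\varphi(s)$. As $F$ is not Gaussian, $J^*$ is not constant.

By Lemma 3.2, $P_hJ^*$ belongs to $\mathcal C_M$ and differs from $J^*$. Therefore $V_h(J^*)=V(P_hJ^*)>V(J^*)$ for every $K$ and every $h>0$.

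Now fix $K$ and $h$. Truncate $J^*$ to $[1/m,1-1/m]$, convolve it with a sufficiently narrow symmetric smooth density, and normalize. This produces regular scores $J_m\to J^*$ in $L^2$ with $V(J_m)\to V(J^*)$, by monotone and dominated convergence in (1). Since $P_hJ_m\to P_hJ^*$ in $L^2$, lower semicontinuity gives

$$\liminf_m V_h(J_m)\ge V_h(J^*)>V(J^*).$$

Hence $V_h(J_m)>V_0(J_m)$ for large $m$.

### A.6 *Proof of Theorem 5.1*

Let $\chi_c(t)=\max\{-c,\min(t,c)\}$.

*Part (i).* Put $s^2=h^2\sigma_K^2$ and $q_h=G^{-1}(1-\alpha)$. Uniformly near $q$, $G=F+\frac12s^2f'+o(h^2)$. Hence

$$q_h-q=-\frac{s^2f'(q)}{2f(q)}+o(h^2).$$

The influence function $\psi_h$ is odd. For $t\ge0$ and small $h$,

$$(1-2\alpha)\psi_h(t)=E\chi_{q_h}(t+Z)=\chi_{q_h}(t)-e(t-q_h),\qquad e(t)=E(t+Z)_+-t_+ .$$

The function $e$ is nonnegative and of size $O(h)$. It is supported on $|t|=O(h)$, and $\int e=s^2/2$. Since $\partial_cE\chi_c(\xi)^2=4c\{1-F(c)\}$,

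$$(1-2\alpha)^2\{V_h(J_\alpha)-V_0(J_\alpha)\}=4\alpha q(q_h-q)-2qf(q)s^2+o(h^2).$$

The expansion follows from $r'(q)/r(q)=f'(q)/f(q)+f(q)/\alpha$.

*A sufficient condition.* Define the even function $v(t)=f(t)^{-1}\int_t^\infty\chi_qf$, and suppose that

$$v\le v(q)\ \text{ on }[0,q],\qquad v\ge v(q)\ \text{ on }[q,\infty). \tag{14}$$

Let $M=1/(1-2\alpha)$, and let $J\in\mathcal C_M$ have $V(J)<\infty$. Hoeffding's identity gives $V(J_\alpha,J)=M\,E[J\{F(\xi)\}v(\xi)]$. The difference $J-J_\alpha$ has integral zero, is nonpositive on $[\alpha,1-\alpha]$, and is nonnegative elsewhere. By (14),

$$V(J_\alpha,J-J_\alpha)=M\,E\big[(J-J_\alpha)\{F(\xi)\}\,\{v(\xi)-v(q)\}\big]\ge0 .$$

Thus $V(J)\ge V(J_\alpha)+V(J-J_\alpha)$, and $J_\alpha$ is the unique minimizer of $V$ on $\mathcal C_M$. By Lemma 3.2, condition (14) therefore implies $V_h(J_\alpha)>V_0(J_\alpha)$ for all $K$ and all $h>0$.

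*Part (ii).* For $t>0$, $v(t)=E\{\chi_q(\xi)\mid\xi>t\}/r(t)$. The numerator is positive and nondecreasing. If $r$ is nonincreasing, $v$ is nondecreasing on $(0,\infty)$, and (14) holds. Conversely, if $r'(q)>0$ at some $q>0$, part (i) shows that small bandwidths reduce the variance for $\alpha=1-F(q)$.

*Part (iii).* For $t\ge q$, $v(t)=q/r(t)\ge v(q)$. The hypothesis also gives $r'(q)\le0$. Since $r'=r(r-\rho)$, this means $\alpha\ge f(q)/\rho(q)$. The function $\eta(t)=t/\rho(t)$ is nondecreasing, so for $0<t\le q$,

$$f(t)v(t)=\int_t^q\eta\,(-f')+q\alpha\ge\eta(t)\{f(t)-f(q)\}+\eta(q)f(q)\ge\eta(t)f(t).$$

Hence $v'(t)=\rho(t)v(t)-t\ge0$ on $(0,q]$, and (14) holds.

### A.7 *Proof of Corollary 5.2*

For the double exponential law, $r$ is constant, and Theorem 5.1(ii) applies.

For $t_\nu$, $\rho(t)=(\nu+1)t/(\nu+t^2)$, so $\rho(t)/t$ is positive and decreasing. Let

$$\Delta=1-F-f/\rho=f\,(1/r-1/\rho).$$

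The sign of $r'$ is opposite to that of $\Delta$. We have $\Delta(0+)=-\infty$, $\Delta(\infty)=0$ and $\Delta'=f\rho'/\rho^2$. Moreover, $\rho'$ is positive on $(0,\sqrt\nu)$ and negative on $(\sqrt\nu,\infty)$. So $\Delta$ has exactly one zero $q_\nu$, with $r'>0$ before it and $r'<0$ after it. Theorem 5.1(iii) applies when $q\ge q_\nu$, and Theorem 5.1(i) gives the reverse inequality for small $h$ when $q<q_\nu$.
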